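\documentclass[a4paper, 11pt]{article}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\df}{\emph}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\K}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newtheorem{Theorem}{Theorem}
\renewcommand{\theTheorem}{\Alph{Theorem}}

\begin{document}

\title{Learning Read-Once Functions\\One Variable at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof that read-once functions over any
finite Boolean basis can be identified with polynomially many membership and
subcube identity queries. For bases of fan-in at most $l$, Chistikov and
Voronenko obtained the bounds $O(n^{l+2})$ and $O(n^{l+1})$, respectively.
They used a learning algorithm of Bshouty, Hancock and Hellerstein and assumed
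the hypercube conjecture, which Chistikov proved later. Our argument needs
neither of these results. It adds variables to a known projection of the
target one by one, so that each step has to locate only a single gate.
Both bounds also improve by a factor of $n$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{s:intro}

Suppose that someone has written down a Boolean formula in the variables
$x_1, \ldots, x_n$ and keeps it secret. We know that no variable occurs in it
twice and that no gate has more than $l$ inputs. We may ask two kinds of
questions about the function $f$ it computes:
\begin{itemize}
\item[(i)] what is the value of $f$ at a given vertex of the Boolean cube?
\item[(ii)] is $f$ constant on a given subcube?
\end{itemize}
Can $f$ be found with a number of questions polynomial in $n$?
Questions of the first kind are not enough, because a conjunction of $n$
literals differs from the constant $0$ at only one vertex. With both kinds the
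answer is positive, by the work of Chistikov and Voronenko~\cite{cv} and
Chistikov~\cite{ch12}. The known proof rests on two substantial results:
an algorithm that learns $f$ from counterexamples, and a theorem on
distinguishing a read-once function from all other ones.

The proof below avoids both. Suppose we know a projection $g$ of $f$ with no
inessential variables, and we release one more variable $z$. This variable
enters a single gate. If one variable is left free under each of the other
inputs of that gate, then \emph{every} way of fixing the rest that keeps the
chosen variables essential for $g$ exposes the truth table of the gate, up to
negations. We can therefore decide where to look from $g$ alone, without
knowing the gate.

Section~\ref{s:pre} contains the definitions, and section~\ref{s:known}
describes earlier work and the ideas taken from it. The proof occupies
subsections~\ref{ss:ext}--\ref{ss:fin}. In subsection~\ref{ss:ext} we show how
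to tell whether $z$ is essential, in subsection~\ref{ss:ident} we learn the
enlarged projection, and in subsection~\ref{ss:fin} we repeat these steps to
identify $f$ with $O(n^{l+1})$ questions of kind (i) and $O(n^l)$ of kind (ii).
Subsection~\ref{ss:rem} deals with two consequences and with the running time.

\section{Preliminaries}
\label{s:pre}

\subsection{Formulae, projections and modules}
\label{ss:basics}

A \df{basis} is a set of Boolean functions. A function is \df{read-once over} a
basis $\B$ if some formula with gates from $\B$ computes it and contains no
variable twice. We write $B_l$ for the basis of all functions of at most $l$
arguments, and $\K_l$ for the class of functions read-once over $B_l$.
Throughout, $l \ge 2$ is fixed, and constants in $O(\cdot)$ may depend on it.

Let $f$ be a function of a set of variables $V$, and let $S \subseteq V$.
Substituting an assignment $c$ of constants for the variables $V \setminus S$
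gives a function $f_c$, called a \df{projection} of $f$ \df{onto} $S$.
We say that $f$ \df{depends} on a variable, or that the variable is
\df{essential}, if some projection onto this variable is a \df{literal},
that is, the variable or its negation.

The class $\K_l$ is closed under projections and under negation of inputs and
of the output. Constants and unary gates can be absorbed into adjacent gates.
Hence a read-once formula over $B_l$ containing at least two variables can be
made \df{reduced}: all its leaves are variables, and every gate has between
$2$ and $l$ inputs.

A set $A \subseteq V$ is a \df{module} of $f$ if $f = P(h(A), V \setminus A)$
for some Boolean functions $P$ and $h$. For example, the variables of a
subformula of a read-once formula form a module. Negating inputs or the output
does not change the modules. By substituting constants into $P$ and $h$ we see
that
\begin{equation}
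\label{eq:trace}
\text{if $A$ is a module of $f$, then $A \cap S$ is a module of any
projection of $f$ onto $S$.}
\end{equation}
This notion goes back to Ashenhurst~\cite{ash} and Kuznetsov~\cite{kuz}.
We shall not need their theorems on uniqueness of decompositions.

\subsection{The learning model}
\label{ss:model}

A learner knows a basis $\B$ and a set $X$ of $n$ variables. The \df{target}
$f$ is a function of $X$ that is read-once over $\B$; it need not depend on all
of $X$. A \df{membership query} returns the value of $f$ on a chosen input.
A \df{subcube identity query} reports whether a chosen projection of $f$ is
constant. To \df{identify} $f$ \df{exactly} is to determine it as a function.
Algorithms are deterministic, and we count their queries in the worst case.

\section{Known results on read-once functions}
\label{s:known}

The theorems of this section are quoted for comparison only.

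\subsection{Learning from counterexamples}

An \df{equivalence query}, introduced by Angluin~\cite{a88}, presents a
hypothesis and receives either a confirmation or an input on which the
hypothesis is wrong. Angluin, Hellerstein and Karpinski~\cite{ahk} used such
queries for the basis $\{\land, \lor, \neg\}$. Bshouty, Hancock and
Hellerstein~\cite{bhh} extended their result to gates of bounded fan-in.

\begin{Theorem}
\label{Th:bhh}
Functions in $\K_l$ can be identified exactly with $O(n^{l+2})$ membership
queries and $n$ equivalence queries.
\end{Theorem}

Our outer loop enlarges a set of variables known to be essential by walking
from the current assignment towards a counterexample. This scheme comes
from~\cite{ahk} and from the transformations between learning models
in~\cite{bhhk}.

\subsection{Checking tests}

An \df{essentiality hypercube} of a function $g$ for a set of variables $S$ is
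a subcube with free variables $S$ on which $g$ depends on all of $S$. These
hypercubes underlie Voronenko's method of testing~\cite{v07}, and they appear
in~\cite{bhh} in the form of justifying assignments. The next statement, known
as the hypercube conjecture, was proved for all $l$ by Chistikov~\cite{ch12}.

\begin{Theorem}
\label{Th:cube}
Let $g \in \K_l$ have at least $l$ variables, all essential. For each
$l$-element set of variables that has an essentiality hypercube, choose one.
Then no other function in $\K_l$ of the same variables agrees with $g$ on all
the chosen hypercubes.
\end{Theorem}

We use the same hypercubes. Our Lemma~\ref{l:trans} is a form of a basic
observation about them; see~\cite{v07} and~\cite[Proposition~3]{ch12}.

\subsection{Subcube queries}

Voronenko~\cite{v09} proposed several kinds of queries to subcubes. His
algorithm for the basis $\{\land, \lor, \neg\}$, which asks for parities of
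subcubes, already rebuilds the target one variable at a time. Chistikov and
Voronenko~\cite{cv} (see also~\cite{ch11}) simulated the equivalence queries
of Theorem~\ref{Th:bhh} by means of checking tests and obtained the theorem
that we are going to reprove.

\begin{Theorem}
\label{Th:cv}
If the hypercube conjecture holds for a finite basis $\B$ of maximum fan-in
$l$, then $O(n^{l+2})$ membership queries and $O(n^{l+1})$ subcube identity
queries suffice to identify a read-once function over $\B$ exactly.
\end{Theorem}

By Theorem~\ref{Th:cube}, the assumption can be dropped. We know of no earlier
proof of these bounds that avoids Theorem~\ref{Th:bhh}.

\section{Learning one variable at a time}
\label{s:main}

\subsection{Detecting a new variable}
\label{ss:ext}

In this subsection and the next, $g$ is a known function of a set $Y$ of at
most $n$ variables, and it depends on all of them. An \df{extension} of $g$ is
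a function $F \in \K_l$ of $Y$ and one more variable $z$ such that
$F(Y, 0) = g(Y)$.

Call a set $S \subseteq Y$ \df{admissible} if $|S| \le l$ and some projection
of $g$ onto $S$ depends on all of $S$. In particular, the empty set is
admissible. For each admissible $S$, fix any assignment $c_S$ to
$Y \setminus S$ giving such a projection. Let $T$ be the set of all assignments
to $Y$ that extend some $c_S$ with $|S| \le l - 1$. These choices involve only
$g$, and $|T| = O(n^{l-1})$. For an extension $F$, we denote by $F_S$ its
projection onto $S \cup \{z\}$ given by $c_S$.

A \df{splitting} of an extension $F$ is a representation
\begin{equation}
\label{eq:split}
F = P\bigl(G(z, h_1(H_1), \ldots, h_m(H_m)),\; Y \setminus M\bigr),
\end{equation}
where $P, G, h_1, \ldots, h_m$ are arbitrary Boolean functions and the
non-empty \df{blocks} $H_1, \ldots, H_m$ partition a non-empty set
$M \subseteq Y$. We say that the splitting is \df{on} $M$. A \df{transversal}
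is a set $\{s_1, \ldots, s_m\}$ with $s_j \in H_j$ for all $j$.

\begin{lemma}
\label{l:trans}
In a splitting with $m \le l$, every transversal $S$ is admissible, and $F_S$
equals $G(z, s_1, \ldots, s_m)$ up to negations of inputs and of the output.
\end{lemma}

\begin{proof}
The function $g = P(G(0, h_1, \ldots, h_m), Y \setminus M)$ depends on all of
$Y$. So $P$ depends on its first argument, $G(0, \cdot)$ on all its arguments,
and each $h_j$ on $s_j$. An assignment to $Y \setminus S$ turns
$P, h_1, \ldots, h_m$ into unary functions, and the resulting projection of $g$
depends on all of $S$ exactly when all these functions are literals. They can
be made literals simultaneously, because their sets of variables are disjoint.
Thus $S$ is admissible, and $c_S$ makes all of them literals. Now substitute
$c_S$ into~\eqref{eq:split}.
\end{proof}

A \df{core} of $F$ is a set that is minimal under inclusion among the non-empty
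sets $M \subseteq Y$ for which $M \cup \{z\}$ is a module of $F$. If
$Y \ne \emptyset$, a core exists, since $Y \cup \{z\}$ is a module. It need not
be unique.

\begin{lemma}
\label{l:split}
Suppose an extension $F$ depends on $z$, and $M$ is a core of $F$. Then:
\begin{itemize}
\item[\textup{(a)}] $F$ has a splitting on $M$ with $m \le l - 1$;
\item[\textup{(b)}] if $|M| \ge 2$, it has a splitting on $M$ with
$2 \le m \le l$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F = P(\varphi(z, M), Y \setminus M)$. Since $F$ depends on all its
variables, so does $\varphi$, and $P$ depends on its first argument. Hence
$\varphi$ or its negation is a projection of $F$, and $\varphi \in \K_l$.
In a reduced formula for $\varphi$, take the gate that has $z$ as an input.
The variables under this gate form a module of $F$ properly containing $\{z\}$.
By minimality of $M$, the gate is the root. Its other inputs serve as
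$h_1, \ldots, h_m$ in~(a). They also serve in~(b), unless $m = 1$. In that
case, merge the top gate of $h_1$ into $G$ and use the inputs of that gate
instead.
\end{proof}

The next lemma takes the place of the hypercube conjecture.

\begin{lemma}
\label{l:check}
If an extension $F$ satisfies $F(t, 1) = g(t)$ for all $t \in T$, then $F$ does
not depend on $z$.
\end{lemma}

\begin{proof}
For $Y = \emptyset$, the set $T$ is the whole domain of $g$. Otherwise, suppose
that $F$ depends on $z$, and take a transversal $S$ of a splitting from
Lemma~\ref{l:split}(a). Then $G$ depends on $z$, and by Lemma~\ref{l:trans} so
does $F_S$. This means that $F(t, 1) \ne F(t, 0) = g(t)$ for some $t$ extending
$c_S$. Since $|S| \le l - 1$, we have $t \in T$, a contradiction.
\end{proof}

\subsection{Identifying an extension}
\label{ss:ident}

\begin{lemma}
\label{l:learn}
Given $g$, an unknown extension $F$ that depends on $z$ can be identified
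exactly with $O(n^l)$ membership queries.
\end{lemma}

\begin{proof}
Query the whole truth table of $F_S$ for every admissible $S$. This takes
$O(n^l)$ queries and settles the case $Y = \emptyset$. Otherwise, let $M$ be a
core of $F$. We show that the tables leave at most $n$ possibilities for $M$,
and that together with $g$ and $M$ they determine $F$.

\smallskip
\emph{Step 1: the core.}
Call an admissible set $S$ \df{tied} if $F_S$ has no module $A \cup \{z\}$ with
$\emptyset \ne A \subsetneq S$. Let $\Gamma$ be the graph on $Y$ in which two
variables are adjacent if some tied set contains both. We claim that
\emph{$M$ is a connected component of $\Gamma$.}

By~\eqref{eq:trace}, $(M \cap S) \cup \{z\}$ is a module of $F_S$. So a tied
set is either contained in $M$ or disjoint from it, and no edge leaves $M$.
This proves the claim if $|M| = 1$. If $|M| \ge 2$, take a splitting from
Lemma~\ref{l:split}(b). Each of its transversals is tied. Indeed, otherwise
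Lemma~\ref{l:trans} gives a module of $G$ consisting of $z$ and some, but not
all, of the other arguments. The corresponding blocks together with $z$ then
form a module of $F$, contrary to the minimality of $M$. Thus any two variables
from different blocks are adjacent. As $m \ge 2$, the set $M$ is connected.

\smallskip
\emph{Step 2: the blocks.}
Now take a splitting on $M$ with the fewest blocks; by
Lemma~\ref{l:split}(a), $m \le l - 1$. Call an admissible set $S$
\df{scattered} if $F_S$ has no module $A \subseteq S$ with $|A| \ge 2$. We claim
that \emph{two distinct variables of $M$ lie in different blocks if and only if
some scattered set contains both.}

Each $H_j$ is a module of $F$, so by~\eqref{eq:trace} a scattered set contains
at most one variable of $H_j$. Conversely, each transversal is scattered.
Otherwise Lemma~\ref{l:trans} gives a module of $G$ consisting of two or more
arguments other than $z$, and merging the corresponding blocks produces a
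splitting on $M$ with fewer blocks.

\smallskip
\emph{Step 3: the functions.}
Choose a transversal $S$ of the splitting from Step~2. As in
Lemma~\ref{l:trans}, $c_S$ turns $P, h_1, \ldots, h_m$ into literals. By moving
negations into $G$, we may assume that none of these literals is negated. Then
$G = F_S$ is known, and so is $G_0 = G(0, \cdot)$, which depends on all its
arguments. Applying $c_S$ to $g$, but leaving free either $H_j$ or
$Y \setminus M$, we get the known functions
\begin{equation*}
G_0(s_1, \ldots, s_{j-1}, h_j(H_j), s_{j+1}, \ldots, s_m)
\qquad\text{and}\qquad
P(G_0(s_1, \ldots, s_m), Y \setminus M).
\end{equation*}
Fix the variables $s_i$, $i \ne j$, so that $G_0$ becomes a literal of its
$j$th argument. This literal is known, so the first function yields $h_j$ and
the second yields $P$. Doing this for every $j$, we obtain all the functions
in~\eqref{eq:split}.

\smallskip
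\emph{Step 4: the right component.}
Steps 2 and 3 compute $F$ from $M$ with no further queries. Carry them out with
each component of $\Gamma$ in the role of $M$. Discard a component if Step~2
does not partition it into at most $l - 1$ blocks with admissible transversals.
We get at most $n$ functions, and by Step~1 one of them is $F$. While two
different functions remain, query an input on which they disagree and delete
the wrong one. After fewer than $n$ such queries only $F$ is left.
\end{proof}

\subsection{Upper bound for all finite bases}
\label{ss:fin}

\begin{theorem}
\label{th:main}
Let $l \ge 2$, and let $\B$ be any basis of functions of fan-in at most $l$.
Then read-once functions over $\B$ can be identified exactly with $O(n^{l+1})$
membership queries and $O(n^l)$ subcube identity queries.
\end{theorem}

\begin{proof}
The target $f$ lies in $\K_l$. We maintain a set $Y \subseteq X$ and an
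assignment $a$ to $X \setminus Y$ such that the projection $g = f_a$ is known
and depends on all of $Y$. At the start $Y$ is empty, $a$ is arbitrary, and one
membership query gives $g$. Each round either finds $f$ or adds a variable to
$Y$.

Construct the set $T$ for $g$. Call an assignment $b$ to $X \setminus Y$
\df{good} if $f_b$ agrees with $g$ on $T$, and \df{bad} otherwise. Then
\begin{equation}
\label{eq:step}
\text{if $f_b = g$ and a good $b'$ differs from $b$ in one variable $z$,
then $f_{b'} = g$.}
\end{equation}
Indeed, releasing $z$ in $b$ gives a projection of $f$ onto $Y \cup \{z\}$.
After negating $z$ if necessary, this projection is an extension of $g$, and
Lemma~\ref{l:check} applies.

For each $t \in T$, ask whether the projection $f_t$ onto $X \setminus Y$ is
constant. If all answers are positive, then $f(t, b) = f(t, a) = g(t)$ for all
$t \in T$ and all $b$, so every $b$ is good. Every $b$ can be reached from $a$
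by changing one variable at a time, so~\eqref{eq:step} gives $f_b = g$ for all
$b$. We output $g$ and stop.

Otherwise some $f_t$ takes the value $\neg g(t)$. One query of each type tells
whether it takes this value on a given subcube. By fixing the variables in
turn, we therefore find a bad assignment with $O(n)$ queries. Follow a shortest
path in the cube from $a$ to this assignment, testing each vertex with $|T|$
membership queries. Let $b'$ be the first bad vertex, $b$ its predecessor, and
$z$ the variable in which they differ. By~\eqref{eq:step}, $f_b = g$, whereas
$f_{b'} \ne g$. So releasing $z$ in $b$ gives, up to negation of $z$, an
extension of $g$ that depends on all of $Y \cup \{z\}$. We identify it by
Lemma~\ref{l:learn}, add $z$ to $Y$, and take the rest of $b$ as the new $a$.

There are at most $n + 1$ rounds. Each uses $|T| + O(n) = O(n^{l-1})$ subcube
identity queries and $O(n) + n|T| + O(n^l) = O(n^l)$ membership queries.
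\end{proof}

This gives Theorem~\ref{Th:cv} for every finite basis, with no assumption.
(Its bounds for maximum fan-in $1$ are ours for $l = 2$, and a basis of
constants is trivial.)

\subsection{Consequences and running time}
\label{ss:rem}

The same argument proves Theorem~\ref{Th:bhh}.

\begin{cor}
Functions in $\K_l$ can be identified exactly with $O(n^{l+1})$ membership
queries and $n$ equivalence queries with hypotheses in $\K_l$.
\end{cor}

\begin{proof}
Stop if $Y = X$. In every other round, submit $g$ as a hypothesis instead of
asking subcube identity queries. A counterexample provides an assignment $b$
with $f_b \ne g$. By~\eqref{eq:step}, a shortest path from $a$ to $b$ contains
a bad vertex, and the round continues as before.
\end{proof}

We also recover the separation between finite and infinite bases of threshold
functions from~\cite{cv}. Its polynomial half now uses no property of threshold
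functions. The exponential half is the argument of~\cite{cv}, included for
completeness.

\begin{cor}
Identifying read-once functions over the basis of all monotone threshold
functions takes at least $\binom{n}{\lfloor n/2 \rfloor}$ membership and
subcube identity queries for $n \ge 2$. For each finite subbasis, polynomially
many queries suffice.
\end{cor}

\begin{proof}
The second statement is a case of Theorem~\ref{th:main}. For the first, put
$k = \lfloor n/2 \rfloor$, and let $f(x) = 1$ exactly when
$\sum x_i \ge k + 1$. For a vector $v$ with $k$ ones, the inequality
$\sum (1 + \frac{v_i}{2k}) x_i \ge k + \frac12$ defines a monotone threshold
function $f^v$ that differs from $f$ only at $v$. A subcube containing two
vectors with $k$ ones also contains vectors with $k - 1$ and with $k + 1$ ones,
so none of these functions is constant on it. Thus each query distinguishes $f$
from at most one of the $\binom{n}{k}$ functions $f^v$.
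\end{proof}

Theorem~\ref{th:main} counts only queries, but for fixed $l$ its algorithm also
runs in polynomial time. In Step~3 of Lemma~\ref{l:learn}, the functions $P$
and $h_j$ are projections of $g$ up to negations, and $G$ has at most $l$
arguments. So $g$ and all the candidates can be stored as read-once formulae
over $B_l$ of size $O(n)$. Only two operations need explanation.

The first is finding $c_S$. All projections of a read-once formula onto a set
of at most $l$ variables can be listed from the leaves upwards, with one
assignment for each. Indeed, a subformula has at most $2^{2^l}$ such
projections, and assignments for disjoint subformulae combine freely.

The second is finding an input on which two candidates $\Phi$ and $\Psi$
differ, if there is one. If $\Phi$ contains at most one variable, compare it
with the listed projections of $\Psi$ onto the variables of $\Phi$. Otherwise
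reduce $\Phi$, take a gate $h$ whose inputs form a set $A$ of variables, and
list the projections of $\Psi$ onto $A$. If one of them is not a function of
$h(A)$, the candidates differ on that subcube, which has at most $2^l$ points.
If all are, then both candidates depend on $A$ only through $h$. Fix all but
one of the variables of $A$ so that $h$ keeps its range of values. This
preserves any disagreement, and we continue with fewer variables.

\section{Open problems}

Two questions are left unanswered here.
\begin{enumerate}
\item Chistikov and Voronenko~\cite{cv} asked whether their total of
$O(n^{l+2})$ queries is optimal, and Theorem~\ref{th:main} shows that it is
not. What is the true order of growth? In particular, can the exponent of $n$
be made independent of $l$?
\item Lemma~\ref{l:check} compares $g$ only with functions that occur alongside
it in a common extension. Our argument therefore bypasses
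Theorem~\ref{Th:cube} and does not reprove it. Does that theorem have an
equally short proof?
\end{enumerate}

\end{document}
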